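# Identifiability of the diffusion tensor of an anisotropic rigid particle from an individual position trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free Brownian motion of a rigid particle in three dimensions is governed by a 6×6 diffusion tensor. Existing measurements of this tensor use the orientation of the particle, which is hidden for small tracers. We determine exactly which part of the tensor is fixed by the law of the position of one tracked point, for every particle whose translational diffusion at that point is anisotropic. If the tensor has no axis of continuous symmetry, three coordinates determine all of it, up to the choice of body axes. Two coordinates lose only the handedness, and one coordinate loses in addition only the trace of the translation–rotation coupling. If there is such an axis, exactly two further coefficients are lost. The same information is contained in the law of a bounded number of camera frames, for any known frame interval and shutter profile, and for independent, identically distributed localization errors with unknown law and finite variance. When the errors have finite fourth moments, a moment estimator on a compact parameter set converges at rate $N^{-1/2}$ from one trajectory of length $N$, for almost every tensor. For an ellipsoid with anisotropic diffusion at the label, the law of one coordinate determines the semi-axes, the label position up to symmetry, and the ratio of temperature to viscosity.

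## I. Introduction

A small non-spherical tracer appears in a microscope as a featureless spot, but its shape still affects how the spot moves. For a particle confined to a plane, Han et al. [2] showed that the fourth cumulant of the displacement depends on the anisotropy and on the rotational diffusion coefficient. Other statistics were developed in Refs. [3, 4], and related fluctuations were computed for rod-like and other polymer models in Ref. [5]. Takanami et al. [1] treated the angle as a latent variable and estimated the three planar coefficients from one noisy trajectory by maximum likelihood.

Most tracers do not rotate in a plane. The quantum rods of Ref. [1], for example, are 28 nm long and move in a chamber 130 μm deep, so the camera records the projection of a body that tumbles in space. Such a body has 21 diffusion coefficients, or 18 once the choice of body axes is removed [6]. Kraft et al. [7] measured these coefficients, and Cichocki et al. [8, 9] gave a fitting method for them. Both approaches need the full orientation in every frame. We ask how much of the tensor remains accessible when, as in Ref. [1], only positions are seen.

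Let $x(t)\in\mathbb R^3$ be the position of a label fixed in the body, and let $R(t)\in SO(3)$ be the orientation, with $R(0)$ uniformly distributed. Let $P_j$ and $J_j$ be the derivatives along translation and rotation with respect to the $j$th body axis. The generator of the motion is [6, 8]

$$
\mathcal G=\sum_{i,j}\big\{A_{ij}P_iP_j+C_{ij}(J_iP_j+P_jJ_i)+B_{ij}J_iJ_j\big\},\qquad
\mathcal D=\begin{pmatrix}A&C^\top\\ C&B\end{pmatrix}. \tag{1}
$$

Here $\mathcal D$ is symmetric and positive definite. Its blocks describe translation ($A$), rotation ($B$) and their coupling ($C$). We call $\mathcal D$ *anisotropic* if $A$ is not a multiple of the identity. This is the spatial version of the condition $D_a\ne D_b$ in Ref. [1].

Let $\Pi$ keep the first $d\in\{1,2,3\}$ laboratory coordinates. Following Ref. [10], we model the recorded positions by

$$
Y_i=\int_{[0,\Delta t]}\Pi x(i\Delta t+t)\,s(dt)+\xi_i . \tag{2}
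$$

The frame interval $\Delta t>0$ and the shutter profile $s$, a probability measure, are known and otherwise arbitrary. The errors $\xi_i$ are independent and identically distributed, independent of the motion, and have a finite covariance matrix $\Sigma$. Their law is unknown. Only the increments $\Delta Y_i=Y_{i+1}-Y_i$ are used.

Our main result lists, for every anisotropic $\mathcal D$ and each $d$, all tensors that produce the same trajectory law. No genericity is assumed. This matters because rods, ellipsoids and colloidal clusters typically have symmetries and repeated eigenvalues.

## II. Results

### A. Classification of anisotropic particles

Write $\mathcal D\sim_d\mathcal D'$ if the process $\Pi(x(t)-x(0))$ has the same law under both tensors. An orthogonal matrix $O$ acts by

$$
O\cdot(A,B,C)=\big(OAO^\top,\ OBO^\top,\ (\det O)\,OCO^\top\big).
$$

For $\det O=1$ this relabels the body axes, and for $\det O=-1$ it gives the mirror image of the particle. Write $\mathcal D\equiv\mathcal D'$ if $A=A'$, $B=B'$ and $C-C'$ is a multiple of the identity.

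We call $\mathcal D$ *axial* if it is fixed by all rotations about some axis. In suitable body axes this means

$$
A=\mathrm{diag}(A_\perp,A_\perp,A_\parallel),\quad B=\mathrm{diag}(B_\perp,B_\perp,B_\parallel),\quad
C=\begin{pmatrix}\sigma&\tau&0\\-\tau&\sigma&0\\0&0&\sigma+\gamma\end{pmatrix}. \tag{3}
$$

**Theorem 1.** *Let $\mathcal D$ be anisotropic and let $\mathcal D'$ be any diffusion tensor.*

*(a) If $\mathcal D$ is not axial, then*

$$
\begin{aligned}
\mathcal D\sim_3\mathcal D'&\iff \mathcal D'=O\cdot\mathcal D\ \text{ for some }O\in SO(3),\\
\mathcal D\sim_2\mathcal D'&\iff \mathcal D'=O\cdot\mathcal D\ \text{ for some }O\in O(3),\\
\mathcal D\sim_1\mathcal D'&\iff \mathcal D'\equiv O\cdot\mathcal D\ \text{ for some }O\in O(3).
\end{aligned}
$$

*(b) If $\mathcal D$ is axial, then $\mathcal D\sim_d\mathcal D'$ if and only if $\mathcal D'$ is axial with the same $A_\perp,A_\parallel,B_\perp,|\tau|$, and also has the same $|\sigma|$ when $d=2$ and the same $\sigma$ when $d=3$.*

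In case (a), an ordinary two-dimensional track therefore determines all 18 parameters up to mirror image, and a single coordinate determines 17 of them. A three-dimensional track separates a particle from its mirror image whenever their tensors are not related by a rotation. In case (b), the additional hidden coefficients $B_\parallel$ and $\gamma$ are those that describe spinning about the axis.

### B. Estimation from camera data

We use the following *admissible statistics*:

- products containing one or two components of each of $\Delta Y_{i_1},\dots,\Delta Y_{i_m}$, where $i_{j+1}\ge i_j+2$ and a component may be repeated;
- the entries of $(Y_2-Y_0)(Y_2-Y_0)^\top$.

Their expectations depend on the noise only through $\Sigma$. Let $\mathbf m(\mathcal D,\Sigma)$ be the vector of expectations of all admissible statistics of $Y_0,\dots,Y_{N_0}$.

**Theorem 2.** *There is an absolute constant $N_0$ such that, for all $d$, $\Delta t$ and $s$,*

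$$
\mathbf m(\mathcal D,\Sigma)=\mathbf m(\mathcal D',\Sigma')\iff \mathcal D\sim_d\mathcal D'\ \text{ and }\ \Sigma=\Sigma' .
$$

Thus Theorem 1 also classifies the blurred and noisy data of Eq. (2).

Given one trajectory, let $\hat{\mathbf m}_N$ be the average of these statistics over $N$ consecutive shifts of the window. Let $(\hat{\mathcal D}_N,\hat\Sigma_N)$ be a measurable minimizer of $|\hat{\mathbf m}_N-\mathbf m|$ over a compact parameter set containing the true value. Let $\varrho_N$ be the distance from $\hat{\mathcal D}_N$ to $\{\mathcal D':\mathcal D'\sim_d\mathcal D\}$.

**Theorem 3.** *Fix $d$, $\Delta t$ and $s$, and suppose that the errors have finite fourth moments. For every $\mathcal D$ there is $\nu>0$ with $\varrho_N=O_P(N^{-\nu})$. For $\mathcal D$ outside a closed set of Lebesgue measure zero, $\varrho_N=O_P(N^{-1/2})$.*

### C. Application to ellipsoids

The center of a sphere reveals only the product of radius and viscosity at a given temperature. Anisotropy separates the two.

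**Corollary 4.** *Consider no-slip ellipsoids in unbounded Newtonian fluids of viscosity $\eta$ and temperature $T$, each with a label at an unknown position in the body. Suppose that two of them have tensors $\mathcal D\sim_1\mathcal D'$, with $\mathcal D$ anisotropic. Then the labelled ellipsoids are congruent, reflections being allowed, and they have the same $k_BT/\eta$.*

The anisotropy assumption holds, for example, for every non-spherical ellipsoid tracked at its center.

### D. Application to isotropic particles

Define $c\in\mathbb R^3$ by $c_k=\sum_{i,j}\epsilon_{ijk}C_{ij}$. It vanishes exactly when $C$ is symmetric, that is, when the label is at the mobility center [8].

**Proposition 5.** *(a) The process $\Pi x$ is an isotropic Brownian motion if and only if $A$ is a multiple of the identity and $c=0$.*

*(b) Suppose that $c,Bc,B^2c$ are linearly independent, with $A$ arbitrary. Then $\mathcal D\sim_1\mathcal D'$ if and only if $\mathcal D'\equiv O\cdot\mathcal D$ for some $O\in O(3)$. Admissible statistics of degree at most four suffice to decide this.*

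Together with Theorem 1, part (a) completes the classification for particles tracked at their mobility center.

## III. Discussion

For an anisotropic, non-axial particle, the orientation data used in Refs. [7–9] are not needed to identify the diffusion tensor. We know of no earlier identification of the full tensor from positions alone. Moreau [17] classifies the symmetries of resistance tensors themselves, whereas Theorem 1 concerns the further loss of information in passing from the tensor to the track.

Several ingredients have precedents. A real spectrum is known to prevent aliasing for directly observed reversible diffusions [11–13]. Comparing hidden Markov models through products of operators goes back to Blackwell and Koopmans [14]. Recovering a state space from observable functions is the idea of nonlinear realization theory [15]. Arendt, Biegert and ter Elst [16] recover a manifold from an order isomorphism that intertwines two heat semigroups. Here no such map is given. We construct one when the observable functions have rank two and show that it is linear. The degenerate tensors and the question of handedness need separate arguments.

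The results have three limitations. First, when $A$ is scalar and $c\ne0$, we have only Proposition 5 and not a full classification. Second, the proof gives no numerical value for $N_0$. Third, the constants in Theorem 3 depend on the particle and the instrument. Our results are therefore consistent with the nearly flat likelihoods found in Ref. [1] for fast rotation, and they do not imply that a short track gives accurate estimates.

## IV. Method

### A. Operators and word moments

Let $n^\alpha=R^\top e_\alpha$ be the $\alpha$th laboratory axis as seen from the body. Then $P_j=\sum_\alpha n^\alpha_j\partial_{x_\alpha}$ and $J(u\cdot n^\alpha)=u\times n^\alpha$ for every constant vector $u$. Equation (1) becomes

$$
\mathcal G=L+\sum_\alpha W_\alpha\partial_{x_\alpha}+\sum_{\alpha,\beta}a_{\alpha\beta}\partial_{x_\alpha}\partial_{x_\beta},
$$

where

$$
L=J\cdot BJ,\qquad W_\alpha=2V_\alpha+c\cdot n^\alpha,\qquad V_\alpha=(Cn^\alpha)\cdot J,\qquad a_{\alpha\beta}=n^\alpha\cdot An^\beta .
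$$

Brackets $\langle f\rangle$ denote the uniform average over orientations, and $\langle f,g\rangle=\langle fg\rangle$. The operators $L$ and $a_{\alpha\beta}$ are symmetric, and $W_\alpha$ is skew-symmetric. We have

$$
L(u\cdot n^\alpha)=\big((B-\operatorname{tr}B)u\big)\cdot n^\alpha . \tag{4}
$$

A *word* $w$ is a product of the letters $L,W_\alpha,a_{\alpha\beta}$ with indices at most $d$. Its *moment* is $\langle w1\rangle$, a polynomial in the entries of $\mathcal D$. Its *weight* is its number of indices. If $w$ has weight $q$, then $w1$ is a polynomial in $R$ of degree at most $q$. Primes denote objects belonging to $\mathcal D'$.

### B. Overview of the proof

Appendix A shows that the camera data, the continuous trajectory law and the word moments contain the same information about $\mathcal D$. Appendix B classifies the word moments for one coordinate. Appendix C introduces a bilinear form that detects handedness and uses it to treat two and three coordinates. Appendices D and E prove the remaining statements.

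Besides Hilbert's basis theorem, we use three standard facts.

**(F1)** An isometry between connected open subsets of complete, simply connected, real-analytic Riemannian manifolds extends to a global analytic isometry [18, Ch. VI, §6].

**(F2)** The projection of a semialgebraic set $Z\subset X\times Y$ to $X$ is semialgebraic and carries a semialgebraic map whose graph lies in $Z$. A semialgebraic subset of $S^2$ of positive area has interior, and a semialgebraic map on an open set is analytic on a dense open subset [19].

**(F3)** If a real-analytic map $\phi$ on an open set has a nonempty zero set $Z$, then on each compact subset $\operatorname{dist}(\cdot,Z)\le K|\phi|^{\mu}$ for some $K,\mu>0$. This is Łojasiewicz's inequality [20].

## References

[1] K. Takanami, D. Taniguchi, S. Enoki, M. Kuroda, Y. Okada, and Y. Kabashima, *Detection of diffusion anisotropy from an individual short particle trajectory*, arXiv:2401.15909.

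[2] Y. Han et al., Science **314**, 626 (2006).

[3] C. Ribrault, A. Triller, and K. Sekimoto, Phys. Rev. E **75**, 021112 (2007).

[4] S. Roh, J. Yi, and Y. W. Kim, *Analysis of diffusion trajectories of anisotropic objects*, arXiv:1508.07121.

[5] T. Miyaguchi, Phys. Rev. E **96**, 042501 (2017).

[6] H. Brenner, J. Colloid Interface Sci. **23**, 407 (1967).

[7] D. J. Kraft et al., Phys. Rev. E **88**, 050301(R) (2013).

[8] B. Cichocki, M. L. Ekiel-Jeżewska, and E. Wajnryb, J. Chem. Phys. **142**, 214902 (2015).

[9] B. Cichocki, M. L. Ekiel-Jeżewska, and E. Wajnryb, *Translational and rotational Brownian displacements of colloidal particles of complex shapes*, arXiv:1604.05271.

[10] A. J. Berglund, Phys. Rev. E **82**, 011917 (2010).

[11] L. P. Hansen and J. A. Scheinkman, Econometrica **63**, 767 (1995).

[12] E. Gobet, M. Hoffmann, and M. Reiß, Ann. Statist. **32**, 2223 (2004).

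[13] R. Nickl, *Consistent inference for diffusions from low frequency measurements*, arXiv:2210.13008.

[14] D. Blackwell and L. Koopmans, Ann. Math. Statist. **28**, 1011 (1957).

[15] H. J. Sussmann, Math. Systems Theory **10**, 263 (1977).

[16] W. Arendt, M. Biegert, and A. F. M. ter Elst, *Diffusion determines the manifold*, arXiv:0806.0437.

[17] C. Moreau, *The Stokes resistance of an arbitrary particle: a classification of hydrodynamic symmetries*, arXiv:2608.23907.

[18] S. Kobayashi and K. Nomizu, *Foundations of Differential Geometry*, Vol. I (Interscience, 1963).

[19] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998).

[20] E. Bierstone and P. D. Milman, Publ. Math. IHÉS **67**, 5 (1988).

[21] S. Kim and S. J. Karrila, *Microhydrodynamics* (Butterworth-Heinemann, 1991).

## Appendix A: From camera frames to word moments

Take $\Delta t=1$. For a string $T=(T_1,\dots,T_m)$ of letters $W_\alpha$ and $a_{\alpha\beta}$, define

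$$
G_T(t)=\big\langle T_1e^{(t_2-t_1)L}T_2\cdots e^{(t_m-t_{m-1})L}T_m1\big\rangle .
$$

Its Taylor coefficients in the time gaps give all moments of nonempty words, except for words that begin or end with $L$. Those have moment zero.

For a bounded deterministic $k(t)\in\mathbb R^d$ of compact support, let $Z_t=\int_0^tk\cdot\Pi\,dx$. For a polynomial $f$, set $\phi_q(f)=\mathbb E[Z_t^qf(R(t))]/q!$, with $\phi_q=0$ for $q<0$. Itô's formula gives

$$
\dot\phi_q(f)=\phi_q(Lf)+\sum_\alpha k_\alpha\phi_{q-1}(W_\alpha f)+\sum_{\alpha,\beta}k_\alpha k_\beta\,\phi_{q-2}(a_{\alpha\beta}f).
$$

Since $\phi_0(f)=\langle f\rangle$, repeated use of Duhamel's formula yields

$$
\frac{\mathbb EZ_\infty^q}{q!}=\sum_{T\text{ of weight }q}\ \int_{0<t_1<\dots<t_m}G_T(t)\prod_jk_{T_j}(t_j)\,dt, \tag{A1}
$$

where $k_{W_\alpha}=k_\alpha$ and $k_{a_{\alpha\beta}}=k_\alpha k_\beta$.

**Lemma 6.** *For each $q\ge2$ there is $N(q)$, depending only on $q$, with the following property. Two models give equal expectations to all admissible statistics of $Y_0,\dots,Y_{N(q)}$ of degree at most $q$ if and only if $\Sigma=\Sigma'$ and $G_T=G'_T$ for all strings of weight at most $q$.*

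*Proof.* We have

$$
\Delta Y_i=\int\kappa(t-i)\,\Pi\,dx(t)+\xi_{i+1}-\xi_i,\qquad \kappa(t)=s\big([t-1,t)\big).
$$

The kernel $\kappa$ is nonnegative, has integral one and vanishes outside $(0,2]$. For indices at least two apart, the kernels do not overlap, and the noise increments are independent with mean zero and covariance $2\Sigma$. Averaging over the noise thus adds $2\Sigma_{\alpha\beta}$ to each quadratic factor and leaves linear factors unchanged. With Eq. (A1), this proves the "if" direction for a window of any length.

Associate a string $T$ with each admissible product, using $W_\alpha$ for a linear factor and $a_{\alpha\beta}$ for a quadratic one. By polarizing Eq. (A1), its expectation is a positive multiple of

$$
\int G_T(t)\prod_j\kappa(t_j-i_j)^{\operatorname{weight}(T_j)}\,dt \tag{A2}
$$

plus terms involving only $\Sigma$ and strings of weight at most $q$ with fewer letters $a$. These terms arise by replacing an $a$ with two $W$'s or with a noise covariance. They are absent if $T$ contains no $a$.

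We claim that finitely many of the integrals (A2) determine $G_T$. The operators $L$ and $L'$ are symmetric on the space of polynomials in $R$ of degree at most $q$. Let $K$ be twice its dimension. Then

$$
G_T-G_T'=\sum_{\lambda\in\Lambda^{m-1}}g_\lambda\prod_je^{-\lambda_j(t_{j+1}-t_j)}
$$

for a set $\Lambda$ of at most $K$ real numbers. The integration in Eq. (A2) replaces $t_j$ by $i_j$ and multiplies each $g_\lambda$ by a strictly positive number. If the result vanishes for all gaps $i_{j+1}-i_j\in\{2,\dots,K+1\}$, a Vandermonde argument in each gap gives $g_\lambda=0$. This proves the claim.

It follows first that strings without $a$ agree. Next, the noise cancels in

$$
\mathbb E(Y_2-Y_0)_\alpha(Y_2-Y_0)_\beta-\mathbb E(\Delta Y_0)_\alpha(\Delta Y_0)_\beta .
$$

Apart from terms without $a$, this difference is $2\langle a_{\alpha\beta}\rangle$ times the positive number $\int[(\kappa(t)+\kappa(t-1))^2-\kappa(t)^2]\,dt$. Hence $\langle a_{\alpha\beta}\rangle$ agrees in the two models, and the second moment of $\Delta Y_0$ then gives $\Sigma=\Sigma'$. Induction on the number of letters $a$ finishes the proof. ∎

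The drift and diffusion coefficients of $x$ are bounded, so each $Z_\infty$ has exponential moments and its law is determined by its moments. Equation (A1) and Lemma 6 with $\xi_i=0$ therefore show that

$$
\mathcal D\sim_d\mathcal D'\iff\text{all word moments agree.} \tag{A3}
$$

*Proof of Theorem 2.* The differences $\langle w1\rangle-\langle w'1\rangle$ are polynomials in the 42 entries of $(\mathcal D,\mathcal D')$. By Hilbert's basis theorem, finitely many of them generate the ideal of all of them. Let $q_0\ge2$ bound their weights for $d=1,2,3$, and take $N_0=N(q_0)$. These polynomials involve neither $\Delta t$ nor $s$. Lemma 6 and Eq. (A3) now give the theorem. ∎

## Appendix B: Classification for one coordinate

### 1. The "if" statements of Theorem 1

A proper rotation of the body axes does not change the law of $x$. The tensor $(-I)\cdot\mathcal D$ generates $(-x,R)$. For $d\le2$, the process $\Pi(-x)$ is the projection of $x$ after a half-turn about the third laboratory axis, which preserves the law of the increments. Hence $O\cdot\mathcal D\sim_2\mathcal D$ for all $O\in O(3)$.

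For $d=1$, write $n=n^1$, $a=a_{11}$, $W=W_1$ and $V=V_1$. All words preserve functions of $n$, and $n$ is uniform on $S^2$. With $\nabla$ the gradient on the round sphere,

$$
Jf=\nabla f\times n,\qquad Vf=(n\times Cn)\cdot\nabla f .
$$

Adding a scalar matrix to $C$ changes neither $V$ nor $c$. Thus $\mathcal D\equiv\mathcal D'$ implies $\mathcal D\sim_1\mathcal D'$.

For a tensor of the form (3) and any $d$, all letters commute with $J_3$, so $J_3w1=0$ for every word. The coefficients $B_\parallel$ and $\gamma$ occur only in the terms $B_\parallel J_3^2$ and $2\gamma n_3^\alpha J_3$, so they affect no word moment. A half-turn about the first body axis reverses $\tau$ and keeps $\sigma$. A reflection in a plane containing the symmetry axis reverses $\sigma$ and keeps $\tau$. This proves all the "if" statements.

### 2. Pairs of operators

For the converse, suppose that $\mathcal D\sim_1\mathcal D'$ with $\mathcal D$ anisotropic. Let $\mathcal P$ be the real unital algebra of pairs of differential operators on $S^2$ generated by $(L,L')$, $(W,W')$ and $(a,a')$. It is closed under adjoints.

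Call two polynomials $f,f'$ *matched* if $(f,f')=(T1,T'1)$ for some $(T,T')\in\mathcal P$. Matched pairs form a linear space $\mathcal H$ that is invariant under $\mathcal P$. By Eq. (A3),

$$
\langle f,g\rangle=\langle f',g'\rangle\quad\text{for }(f,f'),(g,g')\in\mathcal H. \tag{B1}
$$

Let $\mathcal P_0\subset\mathcal P$ consist of the pairs in which both entries are multiplication operators. Such pairs of functions are matched. Put $\Gamma(f,g)=Jf\cdot BJg$. Since

$$
[[L,f],g]=2\Gamma(f,g),\qquad [W,f]=2Vf,
$$

the algebra $\mathcal P_0$ is closed under $(\Gamma,\Gamma')$ and $(V,V')$. The forms $\Gamma$ and $\Gamma'$ are the inverses of analytic Riemannian metrics $\mathsf g$ and $\mathsf g'$ on $S^2$.

We say that $\mathcal P_0$ has *rank two* if it contains pairs $(f_1,f_1')$ and $(f_2,f_2')$ with $df_1\wedge df_2\not\equiv0$, possibly after exchanging the two models.

### 3. The rank-two case

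**Lemma 7.** *Let $f_1,f_2$ be as above. Let $\psi$ be an analytic map from a nonempty open set $\Omega\subset S^2$ to $S^2$, with $f=f'\circ\psi$ for all $(f,f')\in\mathcal P_0$. Then $\psi$ agrees with some $O\in O(3)$ on a nonempty open subset, and $\mathcal D'\equiv O\cdot\mathcal D$.*

*Proof. Step 1: local intertwining.* Shrink $\Omega$ to a connected set on which $(f_1,f_2)$ are coordinates. Then $\psi$ is a diffeomorphism onto an open set $\Omega'$ with coordinates $(f_1',f_2')$. It is an isometry from $\mathsf g$ to $\mathsf g'$, because $\Gamma(f_i,f_k)=\Gamma'(f_i',f_k')\circ\psi$.

Let $j$ be the square root of the absolute Jacobian of $\psi$ with respect to the round area, and put $\Psi\phi=j\,(\phi\circ\psi)$. This is a unitary map from $L^2(\Omega')$ to $L^2(\Omega)$. We claim that

$$
T\Psi=\Psi T'\quad\text{on }\Omega\text{ for all }(T,T')\in\mathcal P. \tag{B2}
$$

This holds on $\mathcal P_0$. The operators $[L,f_k]$ and $\Psi[L',f_k']\Psi^{-1}$ are real, skew-symmetric and of first order, and they have the same principal part. Their difference is a real skew-symmetric multiplication operator, so it is zero.

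Let $M=(\Gamma(f_i,f_k))_{i,k}$ and $\delta=\det M$, which is positive on $\Omega$. Define

$$
E_i=\tfrac12\sum_k(\operatorname{adj}M)_{ik}[L,f_k].
$$

The pair $(E_i,E_i')$ lies in $\mathcal P$ and satisfies Eq. (B2). The principal part of $E_i$ is $\delta\,\partial/\partial f_i$.

Now let both $T$ and $T'$ have order at most $m\ge1$. Commute $T$ with $f_1$ a total of $k$ times and with $f_2$ a total of $m-k$ times, and divide by $k!(m-k)!$. The result $t_k$ is the coefficient of $\partial_{f_1}^k\partial_{f_2}^{m-k}$ in $T$, and $(t_k,t_k')\in\mathcal P_0$. The operator

$$
\delta^mT-\sum_kt_kE_1^kE_2^{m-k}
$$

has order less than $m$ on $\Omega$, hence everywhere by analyticity. The same holds for its partner. Induction on $m$ and division by $\delta^m$ prove Eq. (B2).

*Step 2: extension.* By (F1), $\psi$ extends to an analytic isometry from $(S^2,\mathsf g)$ to $(S^2,\mathsf g')$. Equation (B2) extends by analyticity. In particular $Lj=\Psi L'1=0$, so $j$ is constant and must equal one. Thus $\psi$ preserves the round area, and composition with $\psi$ intertwines every pair in $\mathcal P$.

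*Step 3: linearity.* Take axes that diagonalize $B$, with $B_1\le B_2\le B_3$. On spherical harmonics of degree $l$ we have $-J\cdot J=l(l+1)$ and $-J_1^2\le l^2$. Therefore

$$
-L\ \ge\ B_2\,l(l+1)-(B_2-B_1)l^2=B_2l+B_1l^2 .
$$

For $l\ge2$ this exceeds $B_1+B_2$. By Eq. (4), the first nonconstant eigenspace of $-L$ thus consists exactly of the functions $u\cdot n$ with $Bu=B_3u$. The same description holds for $L'$.

Choose a unit eigenvector $u'$ of $B'$ for its largest eigenvalue. Then $u'\cdot\psi(n)=u\cdot n$ with $Bu=B_3u$. Comparing maxima gives $|u|=1$ and $\psi(u)=u'$. The Hessian of $u\cdot n$ at $u$ is minus the round metric, so $d\psi_u$ is a Euclidean isometry. Let $O\in O(3)$ extend it, with $Ou=u'$.

Since $\psi$ carries $\Gamma$ to $\Gamma'$ at $u$, the matrices $B$ and $O^\top B'O$ agree on $u^\perp$. The determinant of $\Gamma$ relative to the round metric is $n\cdot(\operatorname{adj}B)n$, and the area-preserving isometry $\psi$ preserves this determinant. Its average, $[B_1B_2+B_3(B_1+B_2)]/3$, is therefore the same in both models. Hence $B_3=B_3'$ and $B'=OBO^\top$.

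Now $O$ and $\psi$ are isometries from $\mathsf g$ to $\mathsf g'$ with the same value and differential at $u$, so they coincide. Intertwining $a$ gives $A'=OAO^\top$. Intertwining $W$ gives

$$
n\times\big(C'-(\det O)OCO^\top\big)n=0\quad\text{for all }n,
$$

so the matrix in parentheses is scalar. ∎

It remains to produce $\psi$. By Hilbert's basis theorem, finitely many pairs in $\mathcal P_0$ form polynomial maps $F,F'$ such that

$$
F(n)=F'(n')\ \Longrightarrow\ f(n)=f'(n')\text{ for all }(f,f')\in\mathcal P_0. \tag{B3}
$$

By Eq. (B1), the bounded random vectors $F$ and $F'$ have the same moments, hence the same law. The supports of these laws are their ranges, so $F(S^2)=F'(S^2)$. Fact (F2) gives an analytic $\psi$ on an open set with $F=F'\circ\psi$. Lemma 7 then gives $\mathcal D'\equiv O\cdot\mathcal D$. This implies the conclusion of Theorem 1 for $d=1$, whether or not $\mathcal D$ is axial.

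### 4. The remaining case

Suppose that $\mathcal P_0$ does not have rank two. Then $\Gamma(a,a)$ and $Va$ are constant along each regular arc of a level set of $a$, and likewise in the primed model.

If $A$ had three distinct eigenvalues, the middle level set of $a$ would contain regular arcs ending at a critical point. The function $\Gamma(a,a)$ would be positive on these arcs and zero at their ends, a contradiction. After a rotation we therefore have

$$
a=A_\perp+\beta h^2,\qquad h=e\cdot n,\quad e=e_3,\quad\beta\ne0 .
$$

The function $a'$ has the same law as $a$, so it is nonconstant and can be put in the same form. The law determines both constants: its support has endpoints $A_\perp$ and $A_\perp+\beta$, and its density is unbounded only at $A_\perp$. Thus $(h^2,h^2)\in\mathcal P_0$.

The functions

$$
\Gamma(h,h)=B_{11}n_2^2+B_{22}n_1^2-2B_{12}n_1n_2,\qquad Vh=n_1(Cn)_2-n_2(Cn)_1
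$$

are constant on circles of latitude. In both models this forces

$$
B=\begin{pmatrix}B_\perp&0&p_1\\0&B_\perp&p_2\\p_1&p_2&B_\parallel\end{pmatrix},\qquad
C=\begin{pmatrix}\sigma&\tau&0\\-\tau&\sigma&0\\v_2&-v_1&\sigma+\gamma\end{pmatrix}.
$$

Regard $p$ and $v$ as vectors perpendicular to $e$. Then $c=v+2\tau e$ and

$$
W=2\tau X+2\gamma hJ_3+W_v,\qquad X=h-\nabla h\cdot\nabla,\qquad W_v=v\cdot n-2\big((e\times v)\cdot n\big)J_3 . \tag{B4}
$$

We need one cancellation rule: if $f,f'$ are polynomials and $(1-h^2)(f,f')\in\mathcal H$, then $(f,f')\in\mathcal H$. Indeed, the closure of $\mathcal H$ in $L^2\oplus L^2$ contains $(f,f')$, because it contains $(1-h^{2k})(f,f')$ for every $k\ge1$. A spectral projection of $L\oplus L'$ onto a bounded interval has finite rank. It preserves $\mathcal H$, since it acts on each pair of polynomials as some polynomial in $L\oplus L'$. It therefore maps the closure of $\mathcal H$ into $\mathcal H$. For a large enough interval it fixes $(f,f')$, which proves the rule.

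Direct calculation gives

$$
\begin{aligned}
\Gamma(h^2,h^2)&=4B_\perp h^2(1-h^2), & V(h^2)&=-2\tau h(1-h^2),\\
L(h^2)&=2h\,p\cdot n+2B_\perp(1-3h^2), & W1&=2\tau h+v\cdot n .
\end{aligned}
$$

Hence $B_\perp=B'_\perp$, and each of $\tau h$, $v\cdot n$ and $h\,p\cdot n$ is matched with its primed version. By Eq. (B1), the numbers $|\tau|$, $|v|$ and $|p|$ agree. If $p=v=0$, both tensors are axial, and Theorem 1(b) follows for $d=1$.

Otherwise, put $f_*=v\cdot n$ and $l=1$ if $v\ne0$, and put $f_*=h\,p\cdot n$ and $l=2$ if $v=0$. The function $f_*$ is a nonzero spherical harmonic of degree $l$, with $J_3^2f_*=-f_*$. The part of $L$ containing $p$ changes sign under a half-turn about $e$, so

$$
\langle f_*,Lf_*\rangle=-\big[(l^2+l-1)B_\perp+B_\parallel\big]\|f_*\|^2 .
$$

Thus $B_\parallel=B'_\parallel$. By Eq. (4),

$$
L(v\cdot n)=(p\cdot v)h-(B_\perp+B_\parallel)\,v\cdot n,
$$

so $(p\cdot v)h$ is also matched with its primed version. Equation (B1) gives

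$$
(\tau',\,p'\cdot v')=\pm(\tau,\,p\cdot v). \tag{B5}
$$

The functions $Xf_*$, $hJ_3f_*$ and $W_vf_*$ are mutually orthogonal. In a suitable azimuth $\varphi$, the first is proportional to $\cos\varphi$, the second is proportional to $\sin\varphi$, and the third is even under a half-turn. Therefore

$$
\|Wf_*\|^2=4\tau^2\|Xf_*\|^2+4\gamma^2\|hJ_3f_*\|^2+\|W_vf_*\|^2 .
$$

The three norms on the right depend only on $|p|$ and $|v|$, and the second is nonzero. Hence $\gamma^2=\gamma'^2$.

Put $\omega=p\cdot(e\times v)$. Then

$$
\omega^2=|p|^2|v|^2-(p\cdot v)^2,\qquad \big\langle h\,p\cdot n,\ W(v\cdot n)\big\rangle=\tfrac1{15}\,(4\tau\,p\cdot v+2\gamma\omega).
$$

So $\omega^2$ and $\gamma\omega$ also agree, and

$$
(\gamma',\omega')=\pm(\gamma,\omega). \tag{B6}
$$

A matrix $O=\mathrm{diag}(Q,\varepsilon)$, with $Q\in O(2)$ and $\varepsilon=\pm1$, sends $(p,v)$ to $(\varepsilon Qp,Qv)$. It multiplies $(\tau,p\cdot v)$ by $\varepsilon$ and $(\gamma,\omega)$ by $\varepsilon\det Q$. We can thus make the signs in Eqs. (B5) and (B6) both positive. The planar pairs $(p,v)$ and $(p',v')$ then have equal lengths, dot products and cross products, so a rotation about $e$ carries one to the other. All parameters except possibly $\sigma$ now agree, which means $\mathcal D'\equiv O\cdot\mathcal D$. This completes the proof of Theorem 1 for $d=1$.

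## Appendix C: Classification for two and three coordinates

### 1. A test for handedness

Let $\mathcal M$ be the span of the functions $w1$, where $w$ is a word in $L,W,a$. For $f,g\in\mathcal M$ define

$$
\chi(f,g)=\langle g\;\nabla a\cdot Jf\rangle .
$$

**Lemma 8.** *Let $\mathcal D$ be anisotropic and not axial, and suppose that $\chi$ vanishes on $\mathcal M\times\mathcal M$. Then $O\cdot\mathcal D\equiv\mathcal D$ for some $O$ with $\det O=-1$. Moreover,*

$$
\langle Ja\cdot CJa\rangle=\tfrac13(\operatorname{tr}C)\,\langle|Ja|^2\rangle . \tag{C1}
$$

*Proof.* Apply Appendix B with $\mathcal D'=\mathcal D$, so that the two entries of every pair are equal.

In the rank-two case, choose $f\in\{f_1,f_2\}$ such that

$$
\rho=\nabla a\cdot Jf=n\cdot(\nabla a\times\nabla f)
$$

is not identically zero. With $F$ as in Eq. (B3), the hypothesis gives $\langle\phi(F)\rho\rangle=0$ for every polynomial $\phi$. The measures with densities $\rho^+$ and $\rho^-$ therefore have the same image under $F$. So almost every $n$ with $\rho(n)>0$ has a partner $n'$ with $F(n')=F(n)$ and $\rho(n')<0$.

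By (F2), we can choose $n'=\psi(n)$ analytically on an open set. Lemma 7 gives $\psi=O$ on a smaller open set, with $O\cdot\mathcal D\equiv\mathcal D$. Since $O$ preserves $a$ and $f$, we have $\rho\circ O=(\det O)\rho$. Hence $\det O=-1$.

In the remaining case, $\nabla a\cdot Jf=2\beta hJ_3f$. The functions $v\cdot n$ and $h\,p\cdot n$ belong to $\mathcal M$, and

$$
\chi(v\cdot n,\ h\,p\cdot n)=\tfrac2{15}\beta\omega,\qquad \chi(f_*,Wf_*)=4\beta\gamma\|hJ_3f_*\|^2 .
$$

Thus $\omega=\gamma=0$. We take $O$ to be the reflection in the plane containing $e$, $p$ and $v$.

In both cases the traceless part $C_0$ of $C$ satisfies $O^\top C_0O=-C_0$, and $(Ja)(On)=-O\,(Ja)(n)$. Substituting $n\mapsto On$ shows that $\langle Ja\cdot C_0Ja\rangle=0$. This is Eq. (C1). ∎

We will use three elementary identities. For a function $f$ of $n=n^1$,

$$
a_{12}=\tfrac12\,n^2\cdot\nabla a,\qquad W_2f=n^2\cdot(2C^\top Jf+cf),\qquad n^3\cdot\nabla f=n^2\cdot Jf . \tag{C2}
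$$

Given $n$, the vector $n^2$ is uniform on the unit circle in $n^\perp$. Hence $(n^2\cdot y)(n^2\cdot z)$ averages to $y\cdot z/2$ whenever $y\perp n$. Also $\langle a\,c\cdot Ja\rangle=0$, because $c\cdot J$ is skew-symmetric.

### 2. Two coordinates

Let $\mathcal D$ be anisotropic and not axial, and let $\mathcal D\sim_2\mathcal D'$. By Appendix B we may apply an element of $O(3)$ and assume that $A'=A$, $B'=B$ and $C'=C+\lambda I$. If $\lambda=0$ we are done.

Each $f\in\mathcal M$ is produced by the same combination of words in both models, and $W_2'f=W_2f+2\lambda\,n^2\cdot Jf$. Equality of word moments and Eq. (C2) give

$$
\begin{aligned}
0&=\big\langle g\,a_{12}\,(W_2'-W_2)f\big\rangle=\tfrac\lambda2\,\chi(f,g),\\
0&=\|W_2'a\|^2-\|W_2a\|^2=2\lambda\,\big\langle Ja\cdot(C+C')Ja\big\rangle .
\end{aligned}
$$

For $\lambda\ne0$, the first line and Lemma 8 give an improper $O$ with $O\cdot\mathcal D\equiv\mathcal D\equiv\mathcal D'$. The second line and Eq. (C1) give $\operatorname{tr}C'=-\operatorname{tr}C$. Since $O$ reverses the trace of $C$, we conclude that $O\cdot\mathcal D=\mathcal D'$.

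### 3. Three coordinates

Let $\mathcal D$ be as before, and let $\mathcal D\sim_3\mathcal D'$. We already know that $\mathcal D'=O\cdot\mathcal D$ for some $O\in O(3)$. Suppose that $\det O=-1$. Then $\mathcal D\sim_3(-I)\cdot\mathcal D$.

Replacing $C$ by $-C$ reverses every word of odd weight, so these words have moment zero. The substitution $R\mapsto\mathrm{diag}(-1,1,-1)R$ shows that words with an odd number of indices in $\{1,3\}$ also have moment zero. Consequently, every word containing the index 2 exactly once has moment zero.

For $f\in\mathcal M$, the function $f(n^1\cos\theta+n^3\sin\theta)$ is produced by words without the index 2. To obtain it, replace $W_1$ by $W_1\cos\theta+W_3\sin\theta$, and replace $a_{11}$ by the corresponding combination of $a_{11},a_{13},a_{33}$. Differentiating at $\theta=0$ and using Eq. (C2), we see that $n^2\cdot Jf$ is also produced by words without the index 2. Therefore

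$$
0=\langle g\,a_{12}\;n^2\cdot Jf\rangle=\tfrac14\chi(f,g),\qquad
0=\langle n^2\cdot Ja,\ W_2a\rangle=\langle Ja\cdot CJa\rangle .
$$

Lemma 8 now gives $\operatorname{tr}C=0$ and an improper $O_1$ with $O_1\cdot\mathcal D=\mathcal D$. Hence $\mathcal D'=(OO_1)\cdot\mathcal D$ with $OO_1\in SO(3)$. This completes the proof of Theorem 1(a).

### 4. Axial particles

By Appendix B, both tensors are axial with the same $A_\perp,A_\parallel,B_\perp$ and $|\tau|$. Put $\beta=A_\parallel-A_\perp\ne0$ and $u_\alpha=e\cdot n^\alpha$, so that $u$ is uniform on $S^2$. Then $a_{13}=\beta u_1u_3$ and

$$
\tfrac12[W_2,a]1=V_2a=2\beta u_1(\sigma u_3+\tau u_1u_2).
$$

It follows that

$$
\|V_2a\|^2=4\beta^2\Big(\frac{\sigma^2}{15}+\frac{\tau^2}{35}\Big),\qquad \langle a_{13},V_2a\rangle=\frac{2\beta^2\sigma}{15}.
$$

The first quantity determines $|\sigma|$ for $d=2$, and the second determines $\sigma$ for $d=3$. This completes the proof of Theorem 1. ∎

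## Appendix D: Convergence of the estimator

*Proof of Theorem 3.* Write $\theta=(\mathcal D,\Sigma)$. Each $\xi_i$ enters an admissible statistic with degree at most two, so the statistics have finite variance. Their sequence over shifted windows is stationary. By the Markov property and translation invariance, the conditional mean of a later, disjoint window depends only on the orientation at its start. The spectral gap of $L$ on $SO(3)$ therefore makes the covariances decay exponentially. Hence

$$
|\mathbf m(\hat\theta_N)-\mathbf m(\theta)|\le2\,|\hat{\mathbf m}_N-\mathbf m(\theta)|=O_P(N^{-1/2}). \tag{D1}
$$

By Eq. (A1), $\mathbf m$ is analytic in $\mathcal D$ and polynomial in $\Sigma$. Extend it to all symmetric $\Sigma$. Theorem 2 remains valid, since its proof does not use positivity of $\Sigma$. Applying (F3) to $\mathbf m-\mathbf m(\theta)$ proves the first assertion.

Adding a fixed matrix to $\Sigma$ changes $\mathbf m$ by an invertible triangular affine map. The rank of $d\mathbf m$ therefore depends only on $\mathcal D$, and it is maximal outside a proper analytic subset. Exclude this subset and the tensors for which $A$ has a repeated eigenvalue.

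For any remaining $\theta$, Theorems 1(a) and 2 show that each point of the fiber $\mathcal F=\mathbf m^{-1}(\mathbf m(\theta))$ is the image of $\theta$ under an invertible affine map that preserves $\mathbf m$ near $\theta$. The rank is thus maximal, and so locally constant, at every point of $\mathcal F$. The constant rank theorem gives

$$
\operatorname{dist}(\theta',\mathcal F)\le K\,|\mathbf m(\theta')-\mathbf m(\theta)|
$$

near each point of $\mathcal F$. By compactness, the bound holds on the whole parameter set with a larger $K$. Equation (D1) gives the second assertion. ∎

## Appendix E: Ellipsoids and isotropic particles

*Proof of Corollary 4.* Let $\ell_1,\ell_2,\ell_3$ be the semi-axes. Put $\vartheta=k_BT/(16\pi\eta)$ and

$$
I_0=\int_0^\infty\frac{dy}{\prod_j(\ell_j^2+y)^{1/2}},\qquad I_i=\int_0^\infty\frac{dy}{(\ell_i^2+y)\prod_j(\ell_j^2+y)^{1/2}} .
$$

At the center of the ellipsoid the coupling vanishes. The classical mobility formulas [21] give diagonal tensors with entries

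$$
A_i^0=\vartheta\,(I_0+\ell_i^2I_i),\qquad B_i=3\vartheta\,\frac{\ell_j^2I_j+\ell_k^2I_k}{\ell_j^2+\ell_k^2},\qquad\{i,j,k\}=\{1,2,3\}.
$$

Homogeneity of $I_0$ gives $\sum_i\ell_i^2I_i=I_0$, and hence

$$
\ell_j^2+\ell_k^2=\frac{3\,(A_j^0+A_k^0-A_i^0)}{2B_i}. \tag{E1}
$$

For a label at $r$, write $\hat r$ for the matrix of $y\mapsto r\times y$. The translation rule for mobilities [8] gives

$$
A=A^0+\hat rB\hat r^\top,\qquad C=B\hat r,\qquad c=(B-\operatorname{tr}B)\,r .
$$

Thus $(A,B,c)$ determines $r$, then $A^0$, then the ellipsoid by Eq. (E1), and finally $\vartheta$. This reconstruction commutes with $O(3)$, so Theorem 1(a) settles the non-axial case.

If $\mathcal D$ is axial, the same reconstruction shows that the body is a spheroid with the label on its axis. Theorem 1(b) determines

$$
|r|=|\tau|/B_\perp,\qquad A^0_\parallel=A_\parallel,\qquad A_\perp^0=A_\perp-B_\perp|r|^2 .
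$$

With $z=\ell_3^2/\ell_1^2$, the number $4A_\perp^0/\operatorname{tr}A^0-1=\ell_1^2I_1/I_0$ is the mean of $1/(1+y)$ under the density proportional to $(1+y)^{-1}(z+y)^{-1/2}$ on $(0,\infty)$. Increasing $z$ multiplies this density by a strictly increasing function of $y$, so the mean strictly decreases. This determines $z$. Equation (E1) with $i=1$ then gives the size, and $A^0$ gives $\vartheta$. ∎

*Proof of Proposition 5.* (a) If $\Pi x$ is an isotropic Brownian motion, its word moments are those of a sphere tracked at its center. Then $a$ has variance zero and $\|W1\|^2=|c|^2/3=0$. Conversely, if $A$ is scalar and $c=0$, then $x$ is a continuous martingale with covariation $2At$. Lévy's characterization shows that it is Brownian.

(b) Sufficiency was proved in Appendix B. For necessity, Lemma 6 shows that it is enough to use strings of weight at most four. By Eq. (4),

$$
G_{WW}(0,t)=-\tfrac13\,c\cdot e^{t(B-\operatorname{tr}B)}c .
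$$

The hypothesis says that this function contains three distinct exponentials. Their rates and amplitudes allow us to assume, after orthogonal transformations, that $B=B'$ is diagonal with distinct entries and that $c=c'$ has positive entries.

Separating exponentials in $G_{WaW}$ gives $\langle n_i\,a\,n_j\rangle=(\delta_{ij}\operatorname{tr}A+2A_{ij})/15$, so $A=A'$. In the same way, $G_{WWWW}$ gives $\langle Wn_i,e^{tL}Wn_j\rangle$. With $S=(C+C^\top)/2$,

$$
W(u\cdot n)=2\,Sn\cdot(u\times n)+2(c\cdot n)(u\cdot n)-c\cdot u .
$$

On quadratic harmonics, $-L$ has the eigenfunctions $n_jn_k$ with eigenvalues $\operatorname{tr}B+3B_i$. Its other two eigenvalues there are [8]

$$
2\operatorname{tr}B\pm2\Big(\sum_iB_i^2-\sum_{i<j}B_iB_j\Big)^{1/2}.
$$

One of these equals $\operatorname{tr}B+3B_i$ only if $B_j=B_k$, so all five are distinct. Projecting $Wn_1,Wn_2,Wn_3$ on $n_1n_2$, $n_2n_3$ and $n_3n_1$ therefore determines each of the following vectors up to its own sign:

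$$
\begin{gathered}
(c_2+S_{13},\ c_1-S_{23},\ S_{22}-S_{11}),\\
(c_3+S_{12},\ c_2-S_{13},\ S_{33}-S_{22}),\\
(c_1+S_{23},\ c_3-S_{12},\ S_{11}-S_{33}).
\end{gathered}
$$

The squares $(c_i\pm S_{jk})^2$ determine the off-diagonal entries of $S$. Any two of the vectors contain a pair $c_i+S_{jk}$ and $c_i-S_{jk}$, which cannot both vanish. So the signs of at least two vectors are fixed, and two of the diagonal differences of $S$ are known. This determines $C$ up to a scalar matrix. ∎
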